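\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Normal}{\mathcal{N}_{0,1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\Res}{Res}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\begin{document}

\title{Matrix product synthesis of time series with Gaussian marginal and rational spectrum: Sharp exponents for the matrix size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix product framework of Angeletti, Bertin and Abry synthesizes stationary time series with prescribed marginal distribution and covariance from a $d\times d$ matrix of distributions.
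The size $d$ that this task requires is studied here for a standard Gaussian marginal and a spectrum $(1-\delta)S_0+\delta$, where $S_0$ is any fixed rational spectrum of unit variance that vanishes at some frequency.
The smallest size attaining both targets exactly is shown to be $\delta^{-\theta/2}$ as the floor $\delta$ tends to $0$, up to a polylogarithmic factor.
The exponent $\theta\in[1/2,1)$ is the value of an explicit finite linear program, which depends on the zeros of $S_0$ on the unit circle and not on its poles.
The lower bound extends to every marginal of unit variance and finite differential entropy.
The upper bound is obtained by a construction with a stochastic, not necessarily doubly stochastic, structure matrix.
For example, a first-order notch at zero frequency costs $\delta^{-1/4}$ and a second-order one $\delta^{-7/24}$.
A first-order notch inside the band costs $\delta^{-1/3}$, except at one quarter of the sampling frequency, where it costs $\delta^{-3/8}$.
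\end{abstract}

\section{Introduction}
\label{sec:intro}

Synthetic time series are most often specified by two targets, a marginal distribution and a covariance function or, equivalently, a spectrum.
Angeletti, Bertin and Abry \cite{ABA,ABAicassp} proposed to reach such targets by writing the joint distribution as a product of $d\times d$ matrices of distributions.
The series is then produced by a hidden Markov chain with $d$ states, each \emph{transition} of which carries its own distribution.
In their design procedure, $d$ is selected first, from the number of time scales in the targeted dependence.
They point out that the marginal constrains the attainable amplitudes of this dependence, but do not determine which targets can be reached, nor at what size.

The generation of a given spectrum by a finite Markov chain has a long history (cf.\ e.g., \cite{Mullis,Brockett}), and the joint fitting of a spectrum and a marginal has been used in traffic modelling \cite{LiHwang}.
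The usual lower bounds on the number of states rest on the fact that the \emph{poles} of the spectrum stem from eigenvalues of the chain (cf.\ \cite{Riechers} and, in continuous time, \cite{Baumann}).
Sharp state counts were recently obtained for reversible chains that reproduce two prescribed relaxation modes \cite{Aznagulov}.
The \emph{zeros} of the spectrum have been studied for finitely valued signals: An exact null of a finite-state code amounts to a coboundary condition on its states \cite{MarcusSiegel}, and a spectral gap forces periodicity \cite{BSW}.
For a Gaussian marginal, the rate-distortion bound \cite{CoverThomas}, applied to the $d^2$ transitions, gives $d\ge\delta^{-1/4}$ for a spectrum with minimum $\delta$ (cf.\ Section~\ref{sec:role}).
We know of no earlier bound with a larger exponent, and of no matching construction.

The present contribution determines the exponent for the standard Gaussian marginal and every fixed rational spectral shape, as the floor $\delta$ is lowered.
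The bound $\delta^{-1/4}$ turns out to be tight only when the spectral factor has a single zero on the unit circle.
In general, the exponent depends on the multiplicities of these zeros and also on which coefficients vanish in certain polynomials formed from them.
This behavior is specific to matrices of distributions.
When distributions are attached to states rather than to transitions, the size is $\delta^{-1/2}$, up to logarithms, for all shapes.
When the marginal is left free, it remains bounded.

Definitions and the main result are given in Section~\ref{sec:theory}.
In Section~\ref{sec:lower}, spectral zeros are shown to force a moving average structure onto the hidden chain, which yields the lower bound.
In Section~\ref{sec:synth}, matrices are designed that attain the marginal and the covariance at all lags exactly, with the same exponent.
Section~\ref{sec:illust} works out examples.

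\section{Spectrum and matrix size}
\label{sec:theory}

\subsection{Definitions and general setting}

Let $\A$ and $\E$ denote $d\times d$ matrices with nonnegative entries, and $\MP(x)$ a $d\times d$ matrix of probability densities.
With $R_d(x)_{i,j}=\E_{i,j}\MP_{i,j}(x)$ and $\Lf(\cdot)=\mathsf{tr}(\A^T\cdot)$, the joint distribution introduced in \cite{ABA} reads
\begin{equation}
\label{eq:prob}
\Prob(x_1,\dots,x_N)=\frac{\Lf\big(R_d(x_1)\cdots R_d(x_N)\big)}{\Lf(\E^N)}.
\end{equation}
Let the structure matrix $\E$ be stochastic, with an invariant distribution $\pi$, and let $\A_{i,j}=\pi_i$.
Then $[\A^T,\E]=0$, and Eq.~(\ref{eq:prob}) defines a stationary process $(X_k)_{k\in\Z}$, referred to as a \emph{matrix product series of size $d$}.
It is driven by a stationary Markov chain $(\Gamma_k)$ with transition matrix $\E$: Given the chain, the $X_k$ are independent, with densities $\MP_{\Gamma_{k-1},\Gamma_k}$.
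The chain may be reducible or periodic.
The doubly stochastic setting of \cite{ABA} corresponds to a uniform $\pi$, and other pairs $(\A,\E)$ are discussed in Section~\ref{sec:boundary}.

A centered series is said to have spectrum $S$ if $\EE[X_0X_t]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\imath\omega t}S(\omega)\,d\omega$ for all $t$.
Spectral lines are thus excluded, and $S$ is even.
Polynomials that appear together with spectra are evaluated at $z=e^{\imath\omega}$.

\subsection{Targeted spectra and size exponent}

Let us call \emph{shape} an even nonnegative function $S_0$, rational in $e^{\imath\omega}$, of mean value $1$, which vanishes somewhere.
The targets are
\begin{equation}
S_\delta=(1-\delta)S_0+\delta,\qquad 0<\delta<1.
\end{equation}
Every nonconstant, strictly positive rational (i.e., ARMA) spectrum of unit variance is of this form, $\delta$ being its minimum.
The exponent attached to $S_0$ is defined in three steps.

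First, let $\zeta_i$ denote the distinct zeros of $S_0$ on the unit circle, and $2m_i$ their orders. Then
\begin{equation}
S_0=|q|^2\,W,\qquad q(z)=\prod_i(z-\zeta_i)^{m_i},\qquad M=\sum_i m_i\ge1,
\end{equation}
where $W$ is even, rational and strictly positive.

Second, let $\Sigma$ be the set of all fractions $j/m_i$ with $1\le j\le m_i$, called \emph{levels}.
For $s\in\Sigma$, let $s^-$ denote its predecessor in $\Sigma\cup\{0\}$, and set
\begin{equation}
n_i(s)=\lfloor m_i(1-s)\rfloor+1,\qquad q_s(z)=\prod_i(z-\zeta_i)^{n_i(s)}=\sum_{j=0}^{n(s)}q_{s,j}z^j,
\end{equation}
with $n(s)=\sum_in_i(s)$.
As $S_0$ is even, $q_s$ has real coefficients.
It equals $q$ at the smallest level and has simple roots at level $1$.
Since $1-n_i(s)/m_i$ belongs to $\Sigma\cup\{0\}$ and is smaller than $s$,
\begin{equation}
\label{eq:levels}
1-\frac{n_i(s)}{m_i}\ \le\ s^-\ <\ s\ \le\ 1-\frac{n_i(s)-1}{m_i}.
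\end{equation}

Third, a position $j\in\{0,\dots,\ell\}$ is called \emph{active} at level $s$, in degree $\ell$, if some polynomial multiple of $q_s$ of degree at most $\ell$ has a nonzero coefficient of $z^j$.
Let $\nu_s(\ell)$ count these positions.
They form a union of intervals of length $(\ell-n(s)+1)_+$, starting at the indices of the nonzero $q_{s,j}$. Hence
\begin{equation}
\label{eq:nu}
\nu_s(\ell)=(\ell-n(s)+1)_+ +\sum_{\Delta}\min\{\Delta,(\ell-n(s)+1)_+\},
\end{equation}
where $\Delta$ runs through the list of differences between consecutive such indices.
These differences sum to $n(s)\le M$, so that $\nu_s(\ell)=\ell+1$ for $\ell\ge 2M-1$.
The \emph{size exponent} is
\begin{equation}
\label{eq:LP}
\theta=\min\Big\{\sum_{\ell=1}^{2M-1}\ell\,w_\ell\ :\ w_\ell\ge0,\quad \sum_{\ell=1}^{2M-1}\nu_s(\ell)\,w_\ell\ge s\ \text{ for all } s\in\Sigma\Big\}.
\end{equation}
It is a rational number.
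The bound $\nu_s(\ell)\le\ell+1$ and the feasible point whose only nonzero entry is $w_{2M-1}=1/(2M)$ give $1/2\le\theta\le1-1/(2M)$.
The value $1/2$ requires all the weight on $\ell=1$, hence $M=1$.

\subsection{Main result}

\begin{theorem}
\label{thm}
Let $S_0$ be a shape and $\theta$ its size exponent.
\begin{itemize}
\item[(a)] Let a centered matrix product series of size $d$ have unit variance, a marginal of finite differential entropy $h$, and a spectrum $S\le KS_\delta$, where $K\ge1$ and $0<\delta<1$. Then
\[ d\ \ge\ c\,\delta^{-\theta/2}, \]
where $c>0$ depends only on $S_0$, $K$ and $h$.
\item[(b)] For every $0<\delta<1$, there exists a matrix product series with marginal exactly $\Normal$, spectrum exactly $S_\delta$, and size
\[ d\ \le\ C\,\delta^{-\theta/2}\big(1+\ln(1/\delta)\big)^C, \]
where $C$ depends only on $S_0$.
\end{itemize}
\end{theorem}

The theorem also settles which targets can be reached at all: \emph{The spectra of matrix product series with marginal $\Normal$ are exactly the even, strictly positive rational functions of mean value $1$.}
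Indeed, (b) provides all of them except the constant one, for which $d=1$.
Conversely, the covariance at lag $t\ge1$ is a linear function of $\E^{t-1}$.
If it has a spectrum $S$, it tends to $0$, hence decays exponentially, and $S$ is rational.
If $S$ vanished somewhere, (a) would apply with $S_0=S$, $K=2$ and $\delta$ arbitrarily small, which is impossible.

\subsection{Other boundary matrices}
\label{sec:boundary}

The lower bound cannot be avoided by another choice of $\A$ and $\E$.
Let these be arbitrary, with $\Lf(\E^N)>0$ for infinitely many $N$, and let the $\MP_{i,j}$ have finite variances.
Under Eq.~(\ref{eq:prob}), a hidden path has probability proportional to $\A_{\Gamma_0,\Gamma_N}\prod_k\E_{\Gamma_{k-1},\Gamma_k}$ \cite{ABA}.
The law of $n+1$ consecutive states, averaged over their position, therefore has the form $b_n(\gamma_0,\gamma_n)\prod_{k=1}^n\E_{\gamma_{k-1},\gamma_k}$.
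Any sequence $N\to\infty$ has a subsequence along which these laws converge for all $n$, and the limits have the same form.
They thus define a stationary Markov random field on $\Z$ with at most $d$ values.
Every finitely valued stationary Markov random field on $\Z$ is a Markov chain \cite[Thm.~4.1]{CHMMP}.
Consequently, whenever the position-averaged marginal and lagged products converge as $N\to\infty$, their limits are those of a matrix product series of size $d$.

\section{Dependence structure forced by spectral zeros}
\label{sec:lower}

This section proves Theorem~\ref{thm}(a). From now on,
\[ \eps=\sqrt\delta,\qquad \lambda=\ln(1/\eps). \]
Here, $\|\cdot\|$ denotes the $L^2$ norm of complex random variables, and the positive constants $c,C$ depend only on $S_0,K,h$.
Since $d\ge1$, it can be assumed that $\eps$ is small.
Let us set $r_i=\eps^{1/m_i}$ and $z_i=(1-r_i)\zeta_i$.

\subsection{Innovations}

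The starting point is a martingale decomposition of Gordin's type \cite{Gordin}.
Let $\F_k$ be generated by $(\Gamma_j,X_j)_{j\le k}$, and let $\Pi_k=\EE[\,\cdot\,|\F_k]-\EE[\,\cdot\,|\F_{k-1}]$.
By the Markov property, for $|z|<1$,
\[ G(z;\Gamma_0)=\sum_{j\ge1}z^{j-1}\,\EE[X_j|\F_0] \]
is a function of $\Gamma_0$ only, and
\begin{equation}
\label{eq:D}
D(z)=\sum_{j\ge0}z^j\,\Pi_1X_{1+j}=X_1+z\,G(z;\Gamma_1)-G(z;\Gamma_0).
\end{equation}

First, let us bound $D$ near the zeros.
Let $\phi(z)=C\prod_i(1+r_i-\bar\zeta_iz)^{m_i}$, which has no zero in the closed unit disk.
On the unit circle, $|1+r_i-\bar\zeta_iz|\ge\max\{r_i,|z-\zeta_i|\}$, and $z$ is close to at most one $\zeta_i$.
As $S\le C(|q|^2+\eps^2)$, the constant in $\phi$ can be chosen so that $S\le|\phi|^2$.

For $a(z)=\sum_ja_jz^j$ analytic on the closed disk, consider $Y=\sum_{j\ge0}a_jX_{-j}$.
By stationarity, $\Pi_{-t}Y$ has the same norm as the coefficient of $z^t$ in $a(z)D(z)$.
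The $\Pi_{-t}$ are mutually orthogonal projections, so the inequalities of Cauchy--Schwarz and Bessel give, for $|z'|<1$,
\[ (1-|z'|^2)\,\|a(z')D(z')\|^2\le\|Y\|^2=\frac1{2\pi}\int|a|^2S\,d\omega. \]
For $a(z)=1/\big(\phi(z)(1-\overline{z'}z)\big)$, the right side is at most $1/(1-|z'|^2)$. Hence $\|D(z')\|\le|\phi(z')|$.
On the circle $|z-z_i|=r_i/2$, one has $|\phi|\le C\eps$, and Cauchy's formula yields
\begin{equation}
\label{eq:Dder}
\|D^{(j)}(z_i)\|\le C\eps\,r_i^{-j},\qquad 0\le j<m_i.
\end{equation}

Second, let us bound one derivative of $G$.
On the unit circle, $|z-z_i|\ge\max\{r_i,|z-\zeta_i|/2\}$, so that $S\le C|z-z_i|^{2m_i}$.
Conditional expectation is a contraction and $S$ is even. Therefore
\begin{equation}
\label{eq:Gder}
\|G^{(m_i-1)}(z_i;\Gamma_0)\|^2\le C\int\frac{S(\omega)}{|e^{\imath\omega}-z_i|^{2m_i}}\,d\omega\le C.
\end{equation}

Third, let $\hat G_i$ be the Taylor polynomial of $G$ at $z_i$, of degree $m_i-1$, and set
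\[ \hat D_i(z)=X_1+z\,\hat G_i(z;\Gamma_1)-\hat G_i(z;\Gamma_0). \]
This is a polynomial in $z-z_i$ of degree at most $m_i$.
Its coefficients of order less than $m_i$ are those of $D$, and the last one is bounded by Eq.~(\ref{eq:Gder}).
With Eq.~(\ref{eq:Dder}) and $r_i^{m_i}=\eps$, this shows that
\begin{equation}
\label{eq:Dhat}
\|\hat D_i(z)\|\le C\eps\qquad\text{for } |z-\zeta_i|\le r_i.
\end{equation}

\subsection{Approximate moving average}

Let us fix a level $s$ and write $n=n(s)$, and let $V\simeq V'$ stand for $\|V-V'\|\le C\eps^s$.
The following property is a quantitative counterpart of the coboundary condition of \cite{MarcusSiegel}.

\begin{property}
\label{prop:MA}
There are real functions $f,f'$ on the hidden states such that $\xi_k=f(\Gamma_k)$ satisfies
\[ X_k\simeq\sum_{j=0}^{n}q_{s,j}\,\xi_{k-j}\qquad\text{and}\qquad \xi_k\simeq f'(\Gamma_{k+n-1}). \]
\end{property}

\begin{IEEEproof}
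For $0\le j\le n$, define a function on the states by
\[ g_j=\sum_i\Res_{z=\zeta_i}\frac{z^j\,\hat G_i(z;\cdot)}{q_s(z)}. \]
Then $\sum_jq_{s,j}g_j=0$, because the $\hat G_i$ have no pole.
As $q_s$ is monic, the residues of $z^j/q_s$ sum to $0$ for $j\le n-2$ and to $1$ for $j=n-1$. Thus, for $j\le n-1$,
\[ \sum_i\Res_{z=\zeta_i}\frac{z^j\hat D_i(z)}{q_s(z)}=\mathbf 1_{\{j=n-1\}}X_1+g_{j+1}(\Gamma_1)-g_j(\Gamma_0). \]
On the circle $|z-\zeta_i|=r_i$, one has $|q_s|\ge c\,r_i^{n_i(s)}$.
By Eqs.~(\ref{eq:Dhat}) and (\ref{eq:levels}), the $i$-th residue on the left has norm at most $C\eps\,r_i^{1-n_i(s)}\le C\eps^s$.
The relations for $j\le n-2$ and stationarity give $g_j(\Gamma_k)\simeq g_0(\Gamma_{k-j})$ for all $j\le n-1$.
The relation for $j=n-1$ then gives
\[ X_k\simeq g_{n-1}(\Gamma_{k-1})+\sum_{j<n}q_{s,j}\,g_j(\Gamma_k)\simeq\sum_{j\le n}q_{s,j}\,g_0(\Gamma_{k-j}). \]
It remains to take for $f$ and $f'$ the real parts of $g_0$ and $g_{n-1}$.
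\end{IEEEproof}

\subsection{Information stored in the hidden chain}

Let $H$ and $I$ denote entropy and mutual information, in nats, and let $I_t=I(\Gamma_0;\Gamma_t)$.
If $V$ is a function of finitely many states with indices at most $k$, and $0\le t\le t'$, the Markov property gives
\begin{equation}
\label{eq:DPI}
H(V|\Gamma_{k+t'})-H(V|\Gamma_{k+t})=I(V;\Gamma_{k+t}|\Gamma_{k+t'})\le I(\Gamma_k;\Gamma_{k+t}|\Gamma_{k+t'})=I_t-I_{t'}.
\end{equation}
The choice $V=\Gamma_{k-1}$, $t'=t+1$ recovers the classical fact that the nonincreasing sequence $I_t$ is convex.
With $u_\ell=I_{\ell-1}-2I_\ell+I_{\ell+1}\ge0$ and $I_\infty=\lim I_t\ge0$, it follows that
\begin{equation}
\label{eq:life}
I_t=I_\infty+\sum_{\ell\ge1}u_\ell\,(\ell-t)_+,\qquad\text{and thus}\qquad I_\infty+\sum_{\ell\ge1}\ell\,u_\ell=H(\Gamma_0)\le\ln d.
\end{equation}
The number $u_\ell$, which does not depend on the level, can be read as the information that enters the state at each step and stays there for $\ell$ steps.

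For the level $s$, let $[V]=\lfloor V/\eps^s\rfloor$.
An integer random variable with bounded second moment has bounded entropy, so $V\simeq V'$ implies $H([V]\,|\,V')\le C$.
Let $k_0<\dots<k_e$ be the integers $-j$ such that $q_{s,j}\ne0$, and let $V_j=([\xi_{k_0}],\dots,[\xi_{k_j}])$.
Property~\ref{prop:MA} gives
\begin{equation}
\label{eq:cond}
H([X_0]\,|\,V_e)\le C,\qquad H([\xi_k]\,|\,\Gamma_{k+n-1})\le C.
\end{equation}
From the second bound and Eq.~(\ref{eq:DPI}), with $\Delta=k_{j+1}-k_j$,
\[ H(V_{j+1}|\Gamma_{k_{j+1}+n-1})\le H(V_j|\Gamma_{k_{j+1}+n-1})+C\le H(V_j|\Gamma_{k_j+n-1})+I_{n-1}-I_{n-1+\Delta}+C. \]
Moreover, $H(V_0|\Gamma_{k_0+n-1})\le C$ and $I(V_e;\Gamma_{k_e+n-1})\le I_{n-1}$.
Summing, and using Eqs.~(\ref{eq:life}) and (\ref{eq:nu}), leads to
\[ H(V_e)\le C+I_{n-1}+\sum_\Delta(I_{n-1}-I_{n-1+\Delta})=C+I_\infty+\sum_{\ell\ge1}\nu_s(\ell)\,u_\ell. \]
On the other hand, a distribution on an interval of length $\eps^s$ has differential entropy at most $-s\lambda$, so that $H([X_0])\ge h+s\lambda$.
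By Eq.~(\ref{eq:cond}), there is therefore a constant $C_1>0$ such that
\begin{equation}
s\lambda\le C_1+I_\infty+\sum_{\ell\ge1}\nu_s(\ell)\,u_\ell\qquad\text{for all }s\in\Sigma.
\end{equation}
In other words, a feasible point of Eq.~(\ref{eq:LP}) is defined by
\[ \lambda w_\ell=u_\ell\quad(\ell<2M-1),\qquad \lambda w_{2M-1}=\frac1{2M}\Big(C_1+I_\infty+\sum_{\ell\ge2M-1}(\ell+1)u_\ell\Big). \]
As $\frac{2M-1}{2M}(\ell+1)\le\ell$ for $\ell\ge2M-1$, Eq.~(\ref{eq:life}) yields $\theta\lambda\le\lambda\sum_\ell\ell w_\ell\le C_1+\ln d$.
This proves Theorem~\ref{thm}(a).

\section{Design and Synthesis}
\label{sec:synth}

This section proves Theorem~\ref{thm}(b). Constants now depend only on $S_0$.
If $X$ attains $S_{\delta_0}$ with marginal $\Normal$, a normalized sum of $X$ and of an independent Gaussian white noise attains any $S_\delta$ with $\delta\ge\delta_0$, with the same marginal and size.
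It can hence again be assumed that $\eps$ is small.

Let $w$ be a feasible point of Eq.~(\ref{eq:LP}) with entries at most $1$, for instance an optimal one.
The chain designed below draws, at each step and for each $\ell$, one input with about $\eps^{-w_\ell}$ values, and keeps it for $\ell$ steps.
These inputs are filtered into a finitely valued series $Y$ with spectrum $S_\delta-\delta/2$.
The remaining variance $\delta/2$ is then used to make the marginal exactly Gaussian.
A polynomial $p=\sum_jp_jz^j$ acts on a series by $(p*U)_k=\sum_jp_jU_{k-j}$.

\subsection{Discrete Gaussian inputs}

Let $\varphi_Q$ denote the centered Gaussian density with variance, or covariance matrix, $Q$.
For every integer $B$ with $\lambda\le B\le\eps^{-2}$, there is a symmetric law $\mu_B$ of variance exactly $1$, carried by $B^{-1}\Z\cap[-\lambda,\lambda]$, such that
\begin{equation}
\label{eq:mu}
\mu_B(u)\le(1+\eps^3)\,\varphi_1(u)/B.
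\end{equation}
Indeed, by Poisson summation and the Gaussian tail bound, the weights $\varphi_1(u)/B$ on this set have total mass and second moment $1+O(e^{-\lambda^2/3})$.
Both become exactly $1$ after changing the weights at $\pm1$, and then at $0$, by $O(e^{-\lambda^2/3})=o(\eps^5)$.
As these three weights are at least $\varphi_1(1)\eps^2$, Eq.~(\ref{eq:mu}) holds.
The law $\mu_B$ has at most $3\lambda B$ atoms.

\subsection{Poles of the spectrum}

The poles are produced by a series that is independent over short windows, and hence does not interfere with the design of the marginal.
The invariant polytope used below is a standard device in positive realization theory \cite{Benvenuti}.

\begin{property}
\label{prop:poles}
There are $\gamma>0$, a constant $C$ and an even trigonometric polynomial $W_1\ge W/2$, depending only on $S_0$, such that the following holds.
For every symmetric law $\mu$ of unit variance with $L$ atoms, there is a series $V$, function of a stationary Markov chain with at most $CL^2$ states, such that any $M+1$ consecutive $V_k$ are independent with law $\mu$, and whose spectrum $S_V$ satisfies $W=W_1+\gamma^2S_V$.
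\end{property}

\begin{IEEEproof}
Let $\hat W(t)$ be the Fourier coefficients of $W$.
For a suitable $0<\rho<1$, the sequence $(\rho^{-t}\hat W(t))_{t\ge0}$ tends to $0$ and obeys a linear recurrence.
Its shifts span a finite-dimensional space, in which they tend to $0$.
Finitely many of them, with their opposites, have a neighborhood of $0$ as convex hull.
The convex hull of all shifts and their opposites is therefore a polytope, which the shift maps into itself.
Write the sequence itself, and the shift of each vertex, as convex combinations of vertices.
This defines the initial law and the transitions of a finite Markov chain $(F_t)_{t\ge0}$ on the vertices, whose mean at time $t$ is the $t$-th shift.
Reading first entries gives $\hat W(t)=A\rho^t\,\EE[f(F_t)]$, with $A>0$ and $|f|\le1$.

Fix an integer $T>M$. The series $V$ is the stationary concatenation of independent cycles.
A cycle occupies positions $0,\dots,\tau$, where $\Prob(\tau=t)=(1-\rho)\rho^{t-T}$ for $t\ge T$, and runs its own copy of $F$, independent of $\tau$.
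Its values are independent draws from $\mu$, except for the last one.
That one equals the first, multiplied by a random sign of conditional mean $f(F_\tau)$.
Given all lengths and signs, dependent values are at least $T$ apart and all values have law $\mu$, which proves the claim on windows.
A Markov state consists of the position in the cycle (capped at $T$), an end-of-cycle flag, the state of $F$, and the first and current values.

The mean cycle length is $\bar\tau=T+1/(1-\rho)$.
The covariance of $V$ thus vanishes at lags $0<t<T$, and at lags $t\ge T$ it equals
\[ \frac{(1-\rho)\rho^{t-T}}{\bar\tau}\,\EE[f(F_t)]=\frac{\hat W(t)}{\gamma^2},\qquad\text{with}\quad\gamma^2=\frac{A\bar\tau\rho^T}{1-\rho}. \]
Hence $\gamma^2S_V=\gamma^2+\sum_{|t|\ge T}\hat W(t)e^{\imath\omega t}$, and $W_1=W-\gamma^2S_V$ is a trigonometric polynomial.
As $\gamma^2S_V$ tends uniformly to $0$ when $T\to\infty$, a large fixed $T$ gives $W_1\ge W/2$.
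\end{IEEEproof}

\subsection{Zeros of the spectrum}

By Eq.~(\ref{eq:levels}), for $x\ge0$ and $\beta=n_i(s)/m_i$, one has $\eps^{s^-}x^{n_i(s)}\le\eps^{1-\beta}(x^{m_i})^{\beta}\le\eps+x^{m_i}$.
Applied near each $\zeta_i$ with $x=|z-\zeta_i|$, this shows that, on the unit circle,
\begin{equation}
\label{eq:room}
\eps^{s^-}|q_s|\le C(|q|+\eps)\qquad\text{for all }s\in\Sigma.
\end{equation}
For $1\le\ell\le2M-1$ and each residue $b$ modulo $2M$, define a filter of degree at most $\ell$ by
\begin{equation}
\label{eq:filters}
p_{\ell,b}=\kappa\sum_{s\in\Sigma:\ n(s)\le\ell}\eps^{s^-}q_s\,\psi_{\ell,b,s}.
\end{equation}
Here $\psi_{\ell,b,s}$ is a polynomial of degree at most $\ell-n(s)$, with coefficients in $[-1,1]$ that are selected in Section~\ref{sec:marginal}.
By Eq.~(\ref{eq:room}), the constant $\kappa>0$ can be fixed so that, whatever these coefficients,
\[ (1-\delta)|q|^2W_1+\frac\delta2-\sum_{\ell,b}|p_{\ell,b}|^2\ \ge\ 0. \]
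By the Fej\'er--Riesz theorem, this even trigonometric polynomial equals $|p_*|^2$ for a real polynomial $p_*$, whose degree is at most a constant $\ell_*\ge1$.
Let us now set
\begin{equation}
\label{eq:Y}
Y=\gamma\sqrt{1-\delta}\;q*V+p_**U^*+\sum_{\ell,b}p_{\ell,b}*U^{\ell,b}.
\end{equation}
Counting $M+1$, $\ell_*+1$ and $\ell+1$ coefficients for the respective filters, $Y_k$ involves a constant number $J$ of inputs. Let
\[ B_0=\lceil\lambda^{J+3}\rceil,\qquad B_\ell=\lceil B_0\,\eps^{-w_\ell}\rceil. \]
The series $V$ is given by Property~\ref{prop:poles} with $\mu=\mu_{B_0}$, and $U^*$ is i.i.d.\ with law $\mu_{B_0}$.
A clock $\Theta_k=\Theta_0+k$ runs modulo $2M$, with $\Theta_0$ uniform.
Given the clock, the $U_k^{\ell,b}$ are independent, with law $\mu_{B_\ell}$ if $\Theta_k=b$ (\emph{fine} inputs) and $\mu_{B_0}$ otherwise.
The three families $V$, $U^*$ and $(\Theta,(U^{\ell,b})_{\ell,b})$ are independent.

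The series $U^*$ and $U^{\ell,b}$ are mutually uncorrelated white noises of unit variance.
Therefore, $Y$ is stationary, with spectrum
\begin{equation}
\label{eq:SY}
(1-\delta)|q|^2(\gamma^2S_V+W_1)+\delta/2=S_\delta-\delta/2.
\end{equation}

\subsection{Marginal distribution}
\label{sec:marginal}

Given the value of $\Theta_k$, Eq.~(\ref{eq:Y}) reads $Y_k=\sum_{\alpha=1}^Ja_\alpha U_\alpha$.
The $U_\alpha$ are independent with laws $\mu_{B(\alpha)}$, where $B(\alpha)$ is $B_0$ or one of the $B_\ell$, and the Euclidean norm of $a$ satisfies $|a|^2=1-\delta/2$.
Let $\Lambda=\prod_\alpha B(\alpha)\Z$.
The constraints of Eq.~(\ref{eq:LP}) enter the design only through the following property.

\begin{property}
\label{prop:NR}
For small $\eps$, the $\psi_{\ell,b,s}$ can be chosen such that, for each value of the clock,
\begin{equation}
\label{eq:NR}
|y-ta|>\lambda\qquad\text{for all }y\in\Lambda\setminus\{0\}\text{ and all real }|t|\le2\lambda/\eps.
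\end{equation}
\end{property}

\begin{IEEEproof}
Draw all coefficients of the $\psi_{\ell,b,s}$ independently and uniformly in $[-1,1]$.
It suffices to show that, for a fixed value of $\Theta_k$, Eq.~(\ref{eq:NR}) holds outside an event of probability $O(1/\lambda)$.

First, let us describe the fine inputs.
There is exactly one for each $\ell$ and each $j\in\{0,\dots,\ell\}$, and its coefficient $a_\alpha$ is that of $z^j$ in $p_{\ell,\Theta_k-j}$.
As $\ell<2M$, these coefficients come from distinct filters and are independent.
Call such an input \emph{live} if $j$ is active in degree $\ell$ at some level.
With $s$ the smallest such level, set $\sigma_\alpha=s^-$ and $w(\alpha)=w_\ell$.
By Eq.~(\ref{eq:filters}), $|a_\alpha|\le C\eps^{\sigma_\alpha}$, and $a_\alpha$ has a density bounded by $C\eps^{-\sigma_\alpha}$.

Second, for $0\le x\le1$, the following sums over live inputs satisfy
\begin{equation}
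\label{eq:Hall}
\sum_{\alpha:\ \sigma_\alpha<x}w(\alpha)\ge x,\qquad\sum_\alpha\min\{w(\alpha),(x-\sigma_\alpha)_+\}\ge x.
\end{equation}
For the first inequality and $x>0$, choose $s\in\Sigma$ with $s^-<x\le s$.
The inputs active at level $s$ have $\sigma_\alpha\le s^-$ and total weight $\sum_\ell\nu_s(\ell)w_\ell\ge s$.
The second inequality reduces to the first, unless $\sigma_\alpha<x<\sigma_\alpha+w(\alpha)$ for some $\alpha$.
In that case, take such an $\alpha$ with $\sigma_\alpha$ minimal.
It contributes $x-\sigma_\alpha$. The inputs $\alpha'$ with $\sigma_{\alpha'}<\sigma_\alpha$ contribute their full weights, which sum to at least $\sigma_\alpha$.

Third, let us locate the possible violations $(y,t)$ of Eq.~(\ref{eq:NR}). By symmetry, $t\ge0$ can be assumed.
By Eq.~(\ref{eq:Hall}), some live input has $\sigma_\alpha=0$.
Outside an event of probability $O(1/\lambda)$, its coefficient has modulus at least $1/\lambda$.
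If $y$ then vanished on all live inputs, one would have $t\le\lambda^2$ and $|y|\le\lambda+\lambda^2<B_0$, hence $y=0$.
Thus $y$ is nonzero on some live input.
Moreover, rounding $t$ gives an integer $m\in[1,3\lambda/\eps]$ such that $|y_\alpha-ma_\alpha|\le2\lambda$ for all $\alpha$.

Finally, fix $m$, and let $x=\min\{1,(\ln m)/\lambda\}$, so that $1/m\le\eps^x\le3\lambda/m$.
For a live input, $ma_\alpha$ lies in $[-A,A]$, with $A=Cm\eps^{\sigma_\alpha}$, and has a density at most $C'/A$.
As $B(\alpha)\ge4\lambda$, a nonzero multiple of $B(\alpha)$ within $2\lambda$ of this interval has modulus at most $2A$, so there are at most $4A/B(\alpha)$ of them. Therefore
\[ \Prob\big(ma_\alpha\text{ is within }2\lambda\text{ of }B(\alpha)\Z\setminus\{0\}\big)\le\frac{C\lambda\,\eps^{w(\alpha)}}{B_0},\qquad
\Prob\big(|ma_\alpha|\le2\lambda\big)\le C\lambda\,\eps^{(x-\sigma_\alpha)_+}. \]
A violation requires one of these two events for every live input, and the first one for at least one of them.
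By independence and Eq.~(\ref{eq:Hall}), this has probability at most $C\lambda^J\eps^x/B_0\le C\lambda^{J+1}/(mB_0)$.
The sum over $m$ is at most $C\lambda^{J+2}/B_0\le C/\lambda$.
\end{IEEEproof}

Let such filters be fixed, and let $Z$ be an independent $\Normal$ variable.
The next step is the Poisson summation argument that underlies the smoothing of lattice Gaussians \cite{MR,Peikert}.
Set $v=|a|^2+\delta/4=1-\delta/4$ and $Q=\mathrm{Id}-aa^T/v$. By Eq.~(\ref{eq:NR}),
\[ y^TQy=\min_t\big(|y-ta|^2+\eps^2t^2/4\big)\ge\lambda^2\qquad\text{for }y\in\Lambda\setminus\{0\}. \]
The points $Q^{1/2}y$ are thus at least $\lambda$ apart, and at most $(2j+3)^J$ of them have norm below $(j+1)\lambda$. Hence
\[ \sum_{y\in\Lambda}e^{-2\pi^2y^TQy}\le1+\sum_{j\ge1}(2j+3)^Je^{-2\pi^2j^2\lambda^2}\le1+\eps^3. \]
Gaussian conditioning gives $\varphi_{\mathrm{Id}}(u)\,\varphi_{\delta/4}(x-a\cdot u)=\varphi_v(x)\,\varphi_Q(u-xa/v)$.
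By Eq.~(\ref{eq:mu}) and Poisson summation over $u\in\prod_\alpha B(\alpha)^{-1}\Z$, the density of $Y_k+\eps Z/2$, given the clock, is at most
\[ \frac{(1+\eps^3)^J\varphi_v(x)}{\prod_\alpha B(\alpha)}\sum_u\varphi_Q(u-xa/v)\ \le\ (1+\eps^3)^{J+1}\varphi_v(x)\ \le\ \frac{\varphi_v(x)}{\sqrt v}, \]
where the last step uses $v^{-1/2}\ge1+\eps^2/8$.
The bound persists after averaging over the clock.
For $x\ge0$, it combines with Jensen's inequality to give
\begin{equation}
\label{eq:cx}
\EE(Y_k-x)_+\le\EE(Y_k+\eps Z/2-x)_+\le\frac{\EE(\sqrt vZ-x)_+}{\sqrt v}=\EE(Z-x/\sqrt v)_+\le\EE(Z-x)_+.
\end{equation}
As $Y_k$ and $Z$ are symmetric, $\EE(Y_k-x)_+\le\EE(Z-x)_+$ holds for all real $x$.
This means that $Y_k$ is smaller than $Z$ in the convex order.

Strassen's theorem \cite{Strassen} states that two integrable laws in convex order can be coupled so that the smaller variable is the conditional mean of the larger one, given the smaller.
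There are therefore laws $P_y$, indexed by the finitely many values $y$ of $Y_k$, such that
\begin{equation}
\label{eq:kernel}
\int x\,P_y(dx)=y,\qquad\sum_y\Prob(Y_k=y)\,P_y=\Normal.
\end{equation}
By the second identity, each $P_y$ has a density.

\subsection{Hidden Markov chain}

Let $\Gamma_k$ consist of the clock $\Theta_k$, the state of the chain that generates $V$, and the last $M$, $\ell_*$ and $\ell$ values, up to time $k$, of $V$, of $U^*$ and of each $U^{\ell,b}$ respectively.
This is a stationary Markov chain, and $Y_k$ is a function $y(\Gamma_{k-1},\Gamma_k)$ of its transitions.
The design and the synthesis can be summarized as follows:
\begin{enumerate}
\item Solve Eq.~(\ref{eq:LP}), and select the filters of Eq.~(\ref{eq:filters}) according to Property~\ref{prop:NR}.
\item Take for $\E$ the transition matrix of $\Gamma$, and $\A_{i,j}=\Prob(\Gamma_0=i)$.
\item Set $\MP_{i,j}=P_{y(i,j)}$ for the transitions of positive probability, the other entries being arbitrary.
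\item Run the chain, and draw $X_k$ from $\MP_{\Gamma_{k-1},\Gamma_k}$.
\end{enumerate}

By Eq.~(\ref{eq:kernel}), the marginal of $X$ is $\Normal$.
Given the chain, the $X_k-Y_k$ are independent and centered.
They thus form a white noise uncorrelated with $Y$, of variance $1-\EE[Y_k^2]=\delta/2$.
By Eq.~(\ref{eq:SY}), the spectrum of $X$ is $S_\delta$.

It remains to count the states.
Given the clock, $\Gamma_k$ contains, for each $\ell$, exactly $\ell$ fine inputs, each with at most $3\lambda B_\ell$ values.
Its other components take at most $C(\lambda B_0)^C$ values altogether. Hence
\begin{equation}
\label{eq:count}
d\le C\lambda^C\,\eps^{-\sum_\ell\ell w_\ell},
\end{equation}
and an optimal $w$ proves Theorem~\ref{thm}(b).

\section{Illustrations}
\label{sec:illust}

In this section, $d\approx\delta^{-\beta}$ means that the smallest size attaining the marginal $\Normal$ and the spectrum $S_\delta$ equals $\delta^{-\beta}$ up to a polylogarithmic factor, as $\delta\to0$ with $S_0$ fixed.
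Values are collected in Table~\ref{tab}. Each holds whatever the positive rational factor $W$.

\begin{table}[h]
\caption{Size exponents for several notches.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
Notch & $q(z)$ & $\theta$ & Size $d$\\
\hline
first order, at $0$ & $z-1$ & $1/2$ & $\delta^{-1/4}$\\
second order, at $0$ & $(z-1)^2$ & $7/12$ & $\delta^{-7/24}$\\
third order, at $0$ & $(z-1)^3$ & $23/36$ & $\delta^{-23/72}$\\
first order, at $\pm\omega_0$, $\omega_0\in(0,\pi)\setminus\{\pi/2\}$ & $z^2-2z\cos\omega_0+1$ & $2/3$ & $\delta^{-1/3}$\\
first order, at $\pm\pi/2$ & $z^2+1$ & $3/4$ & $\delta^{-3/8}$\\
second order, at $\pm\pi/2$ & $(z^2+1)^2$ & $19/24$ & $\delta^{-19/48}$\\
\hline
\end{tabular}
\end{table}

\subsection{Simple zeros}

When all $m_i=1$, the only level is $s=1$, and $\theta$ is the minimum of $\ell/\nu_1(\ell)$.
Let $g$ denote the length of the longest run of zero coefficients of $q$.
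By Eq.~(\ref{eq:nu}), $\nu_1(\ell)=\ell+1$ for $\ell\ge M+g$, and $\nu_1(\ell)\le\ell$ otherwise. Therefore
\begin{equation}
\theta=\frac{M+g}{M+g+1}.
\end{equation}
The exponent is thus a discontinuous function of the notch frequencies.
For a notch at $\pm\omega_0$, it jumps from $2/3$ to $3/4$ at $\omega_0=\pi/2$, where the middle coefficient of $q$ vanishes.

As another example, let the targeted correlation be $-(1-\delta)/2$ at lag $M$, and zero at all other positive lags.
Then $q=z^M-1$ and $g=M-1$, so that $d\approx\delta^{-1/2+1/(4M)}$.
The size diverges, although this covariance contains no exponential time scale at all.

\subsection{Multiple zeros}

Let us first assume that no $q_s$ has a zero coefficient.
With $v_\ell=(\ell+1)w_\ell$, the constraints of Eq.~(\ref{eq:LP}) read $\sum_{\ell\ge n(s)}v_\ell\ge s$, and the cost equals $\sum_{n\ge1}\frac1{n(n+1)}\sum_{\ell\ge n}v_\ell$.
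As $n(s)$ decreases with $s$, all these tail sums are minimized simultaneously by placing a mass $s-s^-$ at $\ell=n(s)$ for each level. Hence
\begin{equation}
\theta=\sum_{s\in\Sigma}(s-s^-)\,\frac{n(s)}{n(s)+1},\qquad\text{and in particular}\qquad\theta=\frac1M\sum_{n=1}^M\frac n{n+1}\quad\text{for }q=(z-1)^M.
\end{equation}

Multiplicities and zero coefficients both occur for $q=(z^2+1)^2$.
For $\ell=1,\dots,7$, one finds $\nu_1=(0,2,4,5,6,7,8)$ and $\nu_{1/2}=(0,0,0,3,6,7,8)$.
The point $w_3=1/8$, $w_5=1/12$ is feasible, with cost $19/24$.
It is optimal because $\ell\ge\frac34\nu_1(\ell)+\frac1{12}\nu_{1/2}(\ell)$ for all $\ell$.

\subsection{Role of the marginal and of the matrix of distributions}
\label{sec:role}

First, let the marginal be free.
Take $V$ and $U^*$ with values $\pm1$, and a real polynomial $p$ with $|p|^2=|q|^2W_1$.
Adding a Gaussian white noise of variance $\delta$ to $\sqrt{1-\delta}\,(\gamma\,q*V+p*U^*)$ attains $S_\delta$, with a size independent of $\delta$.
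The divergence in Theorem~\ref{thm} is hence due to the joint prescription of the two targets.

Second, let the marginal be $\Normal$ and the spectrum $S_\delta$.
The residual $X_k-\EE[X_k|\Gamma_{k-1},\Gamma_k]$ is a white noise uncorrelated with all functions of the chain, so its variance is at most $\min S_\delta=\delta$.
The Gaussian rate-distortion bound then gives $I(X_1;\Gamma_0,\Gamma_1)\ge\lambda$, whence the bound $d\ge\delta^{-1/4}$ quoted in Section~\ref{sec:intro}.

Third, assume in addition that $\MP_{i,j}$ depends on $j$ only, as in a conventional Hidden Markov Model.
The same argument gives $d\ge\delta^{-1/2}$.
Conversely, let the design of Section~\ref{sec:synth} be run with $w_{2M-1}=1/(2M)$ as only nonzero entry, and let the transitions of positive probability serve as new states.
Each contains $2M$ inputs of law $\mu_{B_{2M-1}}$, so the count that led to Eq.~(\ref{eq:count}) gives at most $C\lambda^C\delta^{-1/2}$ states.
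For conventional models, the size is thus $\delta^{-1/2}$ up to logarithms, whatever the shape.
Since $\theta<1$, a full matrix of distributions always saves a power of $1/\delta$ in the number of states.

\section{Conclusion and Perspectives}

For a standard Gaussian marginal and a fixed rational spectral shape, the matrix size needed for exact synthesis has been determined as the spectral floor tends to zero, up to a polylogarithmic factor.
Its exponent is governed by the zeros of the spectrum, through the linear program of Eq.~(\ref{eq:LP}), and does not depend on the time scales from which $d$ is selected in \cite{ABA}.
No refinement of the design procedure can lower this exponent.

Several questions remain open.
It is not known whether the logarithmic factor is necessary, and no attempt was made to keep it or the constants small.
The lower bound covers doubly stochastic and circulant structure matrices, but the design does not produce matrices of these types, whose exponents may be larger.
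The lower bound also covers all unit-variance marginals of finite differential entropy, whereas the design relies on the stability of Gaussian laws under convolution.
Finding the other marginals for which the same exponents are attained is a natural next step.

\end{document}
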